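\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}

\title{A Note on When Path-Independence Identifies a Sequential Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two sequential tests run on the same data against the same baseline, the \emph{a posteriori} belief of one being a fixed function of that of the other. Wren (2025) asserts that, for continuous functions and `rich' tests, the two can differ only in their priors. We determine all the continuous functions that can occur. Nontrivial ones exist, and each is realised by stationary tests against an i.i.d.\ baseline. The assertion therefore fails for a given prior, and it holds across a set of priors exactly when their log-odds lie in no arithmetic progression. We then prove that one prior does suffice for a monotone function of an ergodic test with finite information rate against a Markov, or suitable hidden Markov, baseline. Here richness and continuity are not needed, the second test may be any stationary one, and the relation need only hold up to a bounded error in log-odds. The key fact is that the overshoots of an ergodic log-likelihood ratio are tight if and only if its information rate is finite.
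\end{abstract}

\section{Introduction}

A system driven by inference is usually modelled with the current belief as its state. When two models of the same data are in use, such as an agent's and the true one, one belief can stand in for the other only if the second is a fixed function of the first. Proposition~1 of \citet{Wren} says that, for rich tests and continuous functions, this \emph{path-independence} makes the two tests identical up to their priors. Its proof reduces the question to Cauchy's equation by requiring one function to serve \emph{every} prior. The definitions in that paper, and its applications, concern belief processes with \emph{given} priors.

We treat given priors and dependent data, and improve the proposition in two ways. Theorem~\ref{class} lists exactly the continuous functions that can relate a rich test to another test. It shows that the proposition is false for one prior, and that three suitable priors can replace all of them (Corollary~\ref{priors}). Theorem~\ref{rigid} proves the identity of the tests from one prior, for a wide class of ergodic tests, without richness, continuity or an exact relation. Proposition~\ref{sharp} shows that its three main hypotheses are needed. We also measure how badly path-independence fails, both for decisions (Section~\ref{dyn}) and for errors (Section~\ref{err}).

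The closest earlier results assume much more structure. \citet{MT} and \citet{KS} find the functions that turn a Brownian motion or a L\'evy process into a martingale; the latter use the Choquet--Deny theorem, which rests on independent increments. \citet{CMR} obtain power laws for belief distortions that commute with all conditioning, and \citet{CE} characterise the diffusion experiments whose posterior depends only on time and the current observation.

Our main tool, Lemma~\ref{over}, concerns the overshoot, which accounts for the slack in Ville's inequality (see \citealp{dlP}). Overshoots have been studied for i.i.d.\ increments \citep{Lorden}, stationary increments \citep{Berbee,Lalley} and hidden Markov models \citep{Fuh}. A log-likelihood ratio of ergodic data need not have stationary increments, and we impose no mixing on the test model. To our knowledge the lemma is new at this generality.

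\section{Setup}

\subsection{Sequential Inference}

The data $X_1,X_2,\dots$ are the coordinates of $\mathbf V^{\mathbb N}$, where $\mathbf V$ is a standard Borel space, and $\{\F_n\}$ is their filtration. Fix a \emph{baseline} law $P$. A \emph{test} is a law $Q$ that is equivalent to $P$ on each $\F_n$ and singular to $P$ on $\F_\infty$. Write
\[
L_n:=\frac{dQ|_{\F_n}}{dP|_{\F_n}},\qquad l_n:=\log L_n,\qquad \tau_x:=\inf\{n: l_n>x\}\quad(x\ge0).
\]
Hats mark the same objects for a second test $\hat Q$. With prior log-odds $\alpha$, the posterior log-odds are $\alpha+l_n$. Two tests thus differ only in their priors exactly when $\hat Q=Q$.

`Ergodic' always includes stationary. We use the following standard facts (see e.g.\ \citealp{Durrett}).
\begin{enumerate}
\item[(F1)] Let $R\ll R'$ on each term of a filtration, with densities $Z_n$. Then $Z_n$ is an $R'$-martingale and $1/Z_n$ is an $R$-supermartingale. Moreover $Z_n\to Z_\infty\in[0,\infty]$ a.s.\ under both laws, and on the limiting $\sigma$-field
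\[
R(A)=E_{R'}[Z_\infty;A]+R(A\cap\{Z_\infty=\infty\}).
\]
So for a test, $l_n\to-\infty$ $P$-a.s.\ and $l_n\to\infty$ $Q$-a.s.
\item[(F2)] (Ville) A nonnegative supermartingale started at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$.
\item[(F3)] (Wald) $E_P[Y;\tau_x<\infty]=E_Q[Y/L_{\tau_x}]$ for $\F_{\tau_x}$-measurable $Y\ge0$.
\item[(F4)] Distinct ergodic laws are mutually singular. A stationary law that is absolutely continuous with respect to an ergodic law equals it.
\end{enumerate}

\subsection{Path-Independence and Links}

Given the two priors, one posterior is a fixed function of the other precisely when the same is true of the log-likelihood ratios.

\begin{definition}
A Borel function $G:\R\to\R$ \emph{links} $Q$ to $\hat Q$ if $\hat l_n=G(l_n)$ a.s.\ for every $n\ge1$. Its \emph{bias} is $h(x):=G(x)-x$. We write $\hl$ and $\hu$ for the lower and upper limits of $h(x)$ as $\max\{x,G(x)\}\to+\infty$.
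\end{definition}

If $G$ is bounded above on every half-line $(-\infty,t]$, these are just the lower and upper limits as $x\to+\infty$.

\begin{definition}
A Borel function $G$ is \emph{tame} if it is bounded above on $(-\infty,0]$ and, for some $K\ge0$,
\begin{equation}\label{tame}
G(x)\le G(y)+K(1+y-x)\qquad\text{for all }0\le x\le y.
\end{equation}
\end{definition}

Every nondecreasing function is tame, continuous or not. So is every uniformly continuous function that is bounded above on $(-\infty,0]$.

\subsection{Rich Tests}

Call $Q$ \emph{rich} if, whenever $j\ge1$, $P(l_j\in A)>0$ and $U\subset\R$ is open and nonempty, we have $P(l_j\in A,\ l_n\in U)>0$ for some $n>j$. This follows from the second of the two richness conditions of \citet[Section~2.4]{Wren}.

Call $Q$ \emph{fully rich} if, for each $n\ge1$, the conditional law of $l_n$ given $\F_{n-1}$ a.s.\ has support $\R$. This implies both of those conditions.

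\subsection{Quasi-Markov Baselines}

\begin{definition}\label{qm}
An ergodic law $P$ is \emph{quasi-Markov} if its finite-dimensional laws have densities $p$ with respect to the powers of some $\sigma$-finite measure, and there are an integer $m\ge0$ and a constant $\lambda\ge0$ such that, $P$-a.s.\ for all $m\le j<k$,
\[
\left|\log\frac{p(X_{j+1},\dots,X_k\mid X_1,\dots,X_j)}{p(X_{j+1},\dots,X_k\mid X_{j-m+1},\dots,X_j)}\right|\le\lambda .
\]
\end{definition}

This covers i.i.d.\ laws and ergodic Markov chains of any finite order that have densities, with $\lambda=0$. It also covers stationary hidden Markov models with finitely many hidden states and all transition probabilities at least $\delta>0$. There one takes $m=0$ and $\lambda=\log(1/\delta)$, since every predicted state probability lies in $[\delta,1]$.

\section{Main Results and Proof}

\subsection{All Continuous Links}

\begin{lemma}\label{bounds}
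If $G$ links two tests, then $\hl\le\hat l_n-l_n\le\hu$ a.s.\ for all $n\ge0$. In particular, $\hl=\hu$ implies $\hat Q=Q$.
\end{lemma}

\begin{proof}
The ratio $H_n:=\hat L_n/L_n$ is a positive $Q$-martingale with $H_0=1$, and $H_n=e^{h(l_n)}$ for $n\ge1$. Under $Q$ we have $l_n\to\infty$, so Fatou's lemma gives
\[
H_n\ge E_Q[\liminf_kH_k\mid\F_n]\ge e^{\hl}.
\]
Under $\hat Q$, the process $1/H_n$ is a martingale and $G(l_n)\to\infty$. In the same way $1/H_n\ge e^{-\hu}$.
\end{proof}

Under richness, little else restricts a link, even for stationary tests.

\begin{theorem}\label{class}
Let $G:\R\to\R$ be continuous and not the identity. The following are equivalent.
\begin{enumerate}
\item[(a)] For some baseline, $G$ links a rich test to a test.
\item[(b)] $\liminf_{x\to-\infty}G(x)=-\infty$, $\ \hl<0<\hu$, and the set $O:=\{x:\hl<h(x)<\hu\}$ is dense in $\R$.
\item[(c)] For every i.i.d.\ baseline with non-atomic marginal, $G$ links two distinct, stationary, fully rich tests.
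\end{enumerate}
The tests in (c) can be chosen ergodic if $\hl=-\infty$ and $\hu=\infty$. They are equivalent on $\F_\infty$ if $h$ is bounded.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Assume (a). Under $P$, both $l_n$ and $G(l_n)$ tend to $-\infty$, which gives the first condition of (b). By richness the supports of the $l_n$ have dense union. Lemma~\ref{bounds} and continuity then give $\hl\le h\le\hu$ on $\R$.

Suppose that $O$ misses a nonempty open interval $J$. By continuity, $h\equiv\hl$ or $h\equiv\hu$ on $J$. Choose $j\ge1$ with $P(l_j\in J)>0$. In the first case, the nonnegative $Q$-martingale $H_n-e^{\hl}$ vanishes on $\{l_j\in J\}$ at time $j$, and hence a.s.\ at all later times. By richness $h=\hl$ on a dense set, so $h$ is constant. Then $E_QH_1=1$ forces $h\equiv0$, which was excluded. The second case is the same, with $1/H_n-e^{-\hu}$ under $\hat Q$. So $O$ is dense.

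As $O$ is also open, some $l_n$ with $n\ge1$ lies in it with positive probability. Hence $E_QH_n=1=E_{\hat Q}[1/H_n]$ gives $\hl<0<\hu$. This proves (b).

Appendix~\ref{A} proves that (b) implies (c), together with the claim on ergodicity. If $h$ is bounded, then $H_n$ and $1/H_n$ are uniformly bounded, and equivalence follows from (F1).
\end{proof}

\begin{remark}
The increasing analytic function $G(x)=x+\frac12\sin x$ satisfies (b) and fixes $0$. So against i.i.d.\ standard Gaussian data there are stationary, fully rich tests $Q\sim\hat Q$ with
\[
\hat l_n=l_n+\tfrac12\sin l_n\qquad\text{for all }n\ge0 .
\]
With $Q$ as the true alternative, they satisfy all the conditions of Sections~2.2 and~2.4 of \citet{Wren}. They are neither identical nor related by a power law. Lemma~1 and Proposition~1 of that paper therefore fail for given priors.
\end{remark}

We can now say exactly how many priors are needed. Let $\mathcal A\subset\R$ be a nonempty set of prior log-odds. Call $\hat Q$ path-independent to $Q$ \emph{across $\mathcal A$} if there is one continuous $F:\R\to\R$ such that, for each $\alpha\in\mathcal A$, some $\hat\alpha$ satisfies $\hat\alpha+\hat l_n=F(\alpha+l_n)$ a.s.\ for all $n\ge1$. Wren's argument addresses $\mathcal A=\R$.

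\begin{corollary}\label{priors}
Path-independence across $\mathcal A$ forces $\hat Q=Q$, for all baselines and all rich $Q$, if and only if $\mathcal A$ lies in no arithmetic progression $\alpha_0+t\mathbb Z$. Thus three priors can suffice, and two cannot.
\end{corollary}

\begin{proof}
By richness and continuity, the link $G=F(\alpha+\cdot)-\hat\alpha$ is the same for all $\alpha\in\mathcal A$. The shifts $t$ for which $G(\cdot+t)-G$ is constant form a closed subgroup of $\R$, and it contains $\mathcal A-\mathcal A$. If $\mathcal A$ lies in no progression, this subgroup is $\R$, so $G$ is affine. No affine function satisfies (b): the first condition makes its slope positive, and then $\hl=\hu$. Hence $G$ is the identity.

If $\mathcal A\subset\alpha_0+t\mathbb Z$ with $t>0$, apply Theorem~\ref{class} to $G(x)=x+\frac{t}{4\pi}\sin\frac{2\pi x}{t}$. Then take $F=G(\cdot-\alpha_0)$ and $\hat\alpha=\alpha-\alpha_0$.
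\end{proof}

\subsection{Identity from a Single Prior}

The tests constructed for Theorem~\ref{class} gather evidence in ever larger leaps. The next lemma says exactly when an ergodic test cannot leap far over a given level.

\begin{lemma}\label{over}
Let $P$ be quasi-Markov and $Q$ an ergodic test. Then $l_n/n$ converges $Q$-a.s.\ to a constant $I=I(Q|P)\in(0,\infty]$, the \emph{information rate}. It equals $\lim_nE_Q[l_n]/n$ whenever $E_Q[l_m]<\infty$, with $m$ as in Definition~\ref{qm}. The following are equivalent.
\begin{enumerate}
\item[(i)] $I<\infty$.
\item[(ii)] The overshoots $\{l_{\tau_x}-x:\ x\ge0\}$ are tight under $Q$.
\item[(iii)] For some $c>0$, we have $P(\tau_x<\infty)\ge ce^{-x}$ for all $x\ge0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{B}. The idea is to start a copy of the test at every date, and to count the copies that one observation can carry over the level $x$.

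\begin{theorem}\label{rigid}
Let $P$ be quasi-Markov and $Q$ an ergodic test with $I(Q|P)<\infty$. Let $\hat Q$ be any test, let $G$ be tame, and put $\Delta_n:=\hat l_n-G(l_n)$. Suppose that
\[
Q(\inf_n\Delta_n>-\infty)>0 .
\]
Then $\hat Q\ll Q$ on the event $B:=\{\liminf_n\Delta_n<\infty\}$. Consequently $\hat Q=Q$ if $\hat Q$ is stationary and $\hat Q(B)=1$, or if $\hat Q$ is ergodic and $\hat Q(B)>0$.

In particular, $Q$ is the only stationary test whose log-likelihood ratio stays within a fixed distance of a nondecreasing function of $l_n$.
\end{theorem}

\begin{proof}
Choose $r$ and $\epsilon>0$ with $Q(\inf_n\Delta_n\ge-r)\ge3\epsilon$. By (F2) applied to $H_n$,
\[
Q\big(\sup_n(\hat l_n-l_n)>\log(1/\epsilon)\big)\le\epsilon .
\]
By Lemma~\ref{over} there is $M$ with $Q(l_{\tau_x}-x>M)\le\epsilon$ for all $x\ge0$. So for each $x\ge0$, some path lies in the first of these three events and in neither of the others. On that path, $y:=l_{\tau_x}$ satisfies
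\[
x<y\le x+M,\qquad G(y)\le y+r+\log(1/\epsilon).
\]
By \eqref{tame}, $G(x)-x$ is bounded above on $[0,\infty)$. Since $G$ is bounded above on $(-\infty,0]$, there is $C$ with $G(x)\le x^++C$ on $\R$. Hence
\[
\frac{\hat L_n}{1+L_n}\le e^{\Delta_n+C}.
\]
The left side is half the density of $\hat Q$ with respect to $(P+Q)/2$ on $\F_n$, and its limit is finite on $B$. By (F1), $\hat Q\ll P+Q$ on $B$. As $\hat Q\perp P$, it follows that $\hat Q\ll Q$ on $B$. The remaining claims follow from (F4).
\end{proof}

\begin{proposition}\label{sharp}
In each of the following cases there are an i.i.d.\ baseline and distinct stationary tests $Q,\hat Q$ with an exact link $G$.
\begin{enumerate}
\item Both tests are ergodic, and $G$ is increasing, analytic and bi-Lipschitz.
\item The data take four values, $l_n$ has bounded increments, and $G$ is nondecreasing.
\item Both tests are ergodic with finite information rate, and $G$ is continuous.
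\end{enumerate}
So in Theorem~\ref{rigid} one cannot drop the finite rate, drop the ergodicity of $Q$, or replace tameness by continuity.
\end{proposition}

The examples are given in Appendix~\ref{C}.

\section{Implications for Inference-adapted Decisions}\label{dyn}

Theorem~\ref{rigid} compares whole belief processes. A much coarser comparison already separates two tests. Let each reject the baseline when its evidence first passes a threshold, and record only whether it ever does so. Under $P$, the events $A_x:=\{\tau_x<\infty\}$ and $\hat A_y:=\{\hat\tau_y<\infty\}$ are the two false alarms. An increasing homeomorphism linking the tests would make them coincide for matching thresholds. In fact they are almost disjoint, however the thresholds are matched.

\begin{corollary}
Let $P$ be quasi-Markov, and let $Q\ne\hat Q$ be ergodic tests with finite information rates. Then
\[
P(A_x\cap\hat A_y\mid A_x\cup\hat A_y)\to0\qquad\text{as }\min\{x,y\}\to\infty .
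\]
\end{corollary}

\begin{proof}
Put $t=\min\{x,y\}$. By Lemma~\ref{over}(iii) for both tests, $P(A_x\cup\hat A_y)\ge ce^{-t}$. Since $A_x\cap\hat A_y\subset A_t\cap\hat A_t$, it suffices to show that $P(A_t\cap\hat A_t)=o(e^{-t})$.

Write $\tau=\tau_t$ and $\hat\tau=\hat\tau_t$. Apply (F2) to $\hat L$ conditionally on $\F_\tau$, and then use $L_\tau>e^t$ and (F3):
\[
P(\tau\le\hat\tau<\infty)\le E_P\big[\min\{1,e^{-t}\hat L_\tau\};\tau<\infty\big]\le e^{-t}E_Q\min\{1,H_\tau\}.
\]
By (F4) and (F1), $H_n\to0$ $Q$-a.s. Since $\tau_t\to\infty$, the last expectation tends to $0$. The event $\{\hat\tau\le\tau<\infty\}$ is treated symmetrically.
\end{proof}

\section{Implications for Inferential Error}\label{err}

Given a function $G$, the error of one test against the other splits as
\[
\hat l_n-l_n=h(l_n)+\Delta_n .
\]
The first term is a path-independent bias and the second is the remainder. This extends the decomposition of \citet[Section~5]{Wren}, whose bias is a constant shift in log-odds. By Theorem~\ref{rigid}, no tame choice of $G$ leaves a bounded remainder. For quasi-Markov models the remainder is of linear order, with a lower bound that does not depend on $G$.

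\begin{corollary}
Let $P$ and the tests $Q\ne\hat Q$ be quasi-Markov, with $I(Q|P)<\infty$. For every tame $G$, at least one of the following holds:
\begin{align*}
\limsup_n(-\Delta_n)/n&\ge I(Q|\hat Q)>0&&Q\text{-a.s.},\\
\liminf_n\Delta_n/n&\ge\min\{I(\hat Q|P),I(\hat Q|Q)\}>0&&\hat Q\text{-a.s.}
\end{align*}
\end{corollary}

\begin{proof}
By (F4), each of $Q,\hat Q$ is a test against the other. So Lemma~\ref{over} defines all these rates and makes them positive.

Suppose that $G(x_k)\ge x_k$ along some sequence $x_k\to\infty$. At the times $n=\tau_{x_k}$ we have $0<l_n-x_k\le l_n-l_{n-1}=o(n)$ $Q$-a.s., because $l_n/n$ has a finite limit. By \eqref{tame}, $G(l_n)\ge l_n-o(n)$ at those times. Hence $-\Delta_n\ge l_n-\hat l_n-o(n)$, which gives the first alternative.

Otherwise $G(x)<x$ for all large $x$, and tameness gives $G(x)\le x^++C$ on $\R$. Then $\Delta_n\ge\min\{\hat l_n,\hat l_n-l_n\}-C$, which gives the second.
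\end{proof}

\appendix

\section{Completion of the Proof of Theorem \ref{class}}\label{A}

Let $\T=\R/\mathbb Z$. Non-atomic standard probability spaces are isomorphic modulo null sets. We may therefore take $\mathbf V=\T^{\mathbb N}$, with $P$ i.i.d.\ uniform. Call the coordinate $x[k]$ the $k$th \emph{digit} of $x\in\mathbf V$, and write $x_i^j=(x_i,\dots,x_j)$.

We build densities $f_n$ on $\mathbf V^n$ recursively. Put $f_0=1$, $z_1=1$ and
\begin{equation}\label{z}
z_n(x_1^n):=\frac{f_{n-1}(x_1^{n-1})\,f_{n-1}(x_2^n)}{f_{n-2}(x_2^{n-1})},\qquad n\ge2 .
\end{equation}
This is the usual Markov extension of $f_{n-1}$. We perturb it by a sum modulo one, which no shorter block can detect. That device is familiar from constructions of pairwise independent sequences (e.g.\ \citealp{Janson}).

\begin{lemma}\label{ext}
Let $y$ denote the array of digits of $x_1^n$ with index less than $n$. Suppose that, for each $n\ge1$,
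\[
f_n(x_1^n)=\Phi_n\big(y,\ x_1[n]+\dots+x_n[n]\big),\qquad\int_\T\Phi_n(y,w)\,dw=z_n,
\]
where $\Phi_n$ is Borel with values in $(0,\infty)$. (Inductively, $z_n$ depends only on $y$.) Then the $f_n$ are the densities of an ergodic law $R$. Under $R$, the first digits are i.i.d.\ with density $f_1$.
\end{lemma}

\begin{proof}
We have $\int f_1=1$. For $n\ge2$, integrating $f_n$ over either $x_n[n]$ or $x_1[n]$ gives $z_n$. By \eqref{z} and induction,
\[
\int f_n\,dx_n=f_{n-1}(x_1^{n-1}),\qquad\int f_n\,dx_1=f_{n-1}(x_2^n).
\]
Kolmogorov's theorem yields a stationary law $R$ with these densities.

The conditional density of $X_n$ given $\F_{n-1}$ is $t_n(x_1^n):=f_n(x_1^n)/f_{n-1}(x_1^{n-1})$, which involves only digits of index at most $n$. Integrating out $x_n[n]$ turns it into $t_{n-1}(x_2^n)$. For $n\ge k$, integrating out all digits of $x_n$ above the $k$th therefore leaves $t_k(x_{n-k+1}^n)$. So if $Y_n$ denotes the first $k$ digits of $X_n$, the blocks $\beta_n:=(Y_n,\dots,Y_{n+k-1})$ form a stationary Markov chain. For $k=1$ they are i.i.d.\ with density $f_1$.

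An invariant event of a stationary Markov chain a.s.\ has the form $\{\beta_1\in A\}$, and then it also equals $\{\beta_{k+1}\in A\}$ a.s. Here $(\beta_1,\beta_{k+1})$ has a strictly positive joint density, so $A$ or its complement is null. Thus $\{Y_n\}$ is ergodic for every $k$. The functions of these truncated processes are dense in $L^1(R)$. Hence the ergodic averages of every function in $L^1(R)$ converge to its mean, and $R$ is ergodic.
\end{proof}

Now assume (b).

\medskip\noindent\emph{Step 1: a change of coordinates.} Put $a=e^{\hl}$ and $b=e^{-\hu}$, both in $[0,1)$, and let
\[
T:=\frac1{1-ab}\begin{pmatrix}1-b&b(1-a)\\a(1-b)&1-a\end{pmatrix}.
\]
The rows of $T$ are probability vectors. Its columns are positive multiples of $(1,a)$ and $(b,1)$. So $T$ maps $(0,\infty)^2$ bijectively onto the cone $\{(s,t)\in(0,\infty)^2:e^{\hl}<t/s<e^{\hu}\}$. Consequently
\[
\gamma(x):=T^{-1}(e^x,e^{G(x)})\in(0,\infty)^2\qquad\text{for }x\in O.
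\]
Let $\Gamma=\gamma(O)$. Since $O$ is dense and $G$ is continuous, $\Gamma$ contains sequences with
\[
o_k\to0,\qquad|u_k|,|v_k|\to\infty,\qquad u_k/|u_k|\to(1,0),\qquad v_k/|v_k|\to(0,1).
\]
The first comes from the condition at $-\infty$, and the other two from the definitions of $\hl$ and $\hu$. Fix a countable dense set $D\subset O$ and a probability $\nu$ on $\gamma(D)$ that charges every point and has finite mean $\bar\nu$.

\medskip\noindent\emph{Step 2: spreading a point over $\Gamma$.} Given $z\in(0,\infty)^2$, consider the linear system in $(s,t)$
\[
s(u_k-o_k)+t(v_k-o_k)=z-o_k-(\bar\nu-o_k)/k .
\]
For large $k$ it has a unique solution, and $(s|u_k|,t|v_k|)\to z$ as $k\to\infty$. So for each $n$ there is a least $k=k(n,z)$ for which the solution is unique, $s,t>0$, $s+t+1/k\le1/n$ and $|o_k|\le1/n$. With this $k$, put
\[
\kappa_n(z):=\tfrac1k\nu+s\,\delta_{u_k}+t\,\delta_{v_k}+(1-\tfrac1k-s-t)\,\delta_{o_k}.
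\]
This is a probability on $\Gamma$ with mean $z$. It charges every point of $\gamma(D)$, and gives mass at least $1-1/n$ to the closed ball of radius $1/n$ about $0$. It lives on a fixed countable set, with weights that are Borel in $z$. Cutting $\T$ into intervals of these lengths gives a Borel map $\Psi_n(z,w)\in\Gamma$ whose law, for uniform $w$, is $\kappa_n(z)$.

\medskip\noindent\emph{Step 3: the tests.} Define pairs $f_n\in\Gamma$ recursively by
\[
f_n=\Psi_n\big(z_n,\ x_1[n]+\dots+x_n[n]\big),
\]
where $f_0=z_1=(1,1)$ and \eqref{z} is read coordinatewise. Lemma~\ref{ext} applies to each coordinate and gives ergodic laws $R,R'$. Define $(Q,\hat Q):=T(R,R')$. These are mixtures of $R$ and $R'$, so they are stationary. If $a=b=0$, they equal $R$ and $R'$ and are ergodic.

Their densities are $(L_n,\hat L_n)=Tf_n$. These are positive, and $f_n\in\Gamma$ gives $\hat l_n=G(l_n)$. Under $P$, the $n$th digit of $X_n$ is independent of $\F_{n-1}$ and $z_n$ jointly. So the conditional law of $f_n$, given $\F_{n-1}$ and $z_n$, is $\kappa_n(z_n)$. This has two consequences.

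First, $f_n\to0$ in $P$-probability. By (F1), $Q$ and $\hat Q$ are singular to $P$, so they are tests.

Second, given $\F_{n-1}$, the variable $l_n$ takes every value in $D$ with positive probability. So $Q$ is fully rich, and $\hat Q\ne Q$ because $G$ is not the identity on $D$. Finally, $G$ is unbounded below by (b), and unbounded above because $\hu>0$. Hence $G(D)$ is dense, and $\hat Q$ is fully rich too. \qed

\section{Proof of Lemma \ref{over}}\label{B}

For Markov baselines, the convergence of $l_n/n$ and the maximal bound in Step~2 go back to \citet{Barron}, and the subadditive approach to such limits goes back to \citet{Derriennic}. We prove the versions we need. The counting identity in Step~3 is an instance of the mass-transport principle (see \citealp{LP}).

Extend $P$ and $Q$ to stationary laws on $\mathbf V^{\mathbb Z}$. Probabilities and expectations are under $Q$ unless marked. Let $p(i,k)$ and $q(i,k)$ be the two densities evaluated at the block $X_{i+1},\dots,X_k$, with value $1$ for an empty block. For $i\le j\le k$ and $r\in\{p,q\}$, put
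\begin{gather*}
S(i,k):=\log\frac{q(i-m,k)}{p(i-m,k)},\qquad s(i,k):=S(i,k)-S(i,i),\\
J_r(i,j,k):=\log\frac{r(i-m,k)\,r(j-m,j)}{r(i-m,j)\,r(j-m,k)} .
\end{gather*}
The process $\{S(0,n)\}_{n\ge0}$ has the law of $\{l_{m+n}\}_{n\ge0}$. Direct cancellation and Definition~\ref{qm} give
\begin{equation}\label{split}
s(i,k)-s(i,j)-s(j,k)=J_q(i,j,k)-J_p(i,j,k),\qquad|J_p|\le\lambda .
\end{equation}
The bound holds $Q$-a.s.\ because $P$ and $Q$ are equivalent on finite blocks.

For fixed $j$, the functions $q(i-m,j)\,q(j-m,k)/q(j-m,j)$, set to $0$ where the denominator vanishes, are consistent probability densities on the blocks $(i-m,k]$. They define a law $\tilde Q_j$, under which past and future are independent given $X_{j-m+1},\dots,X_j$. On each such block $Q\ll\tilde Q_j$, with density $e^{J_q(i,j,k)}$. Note that $J_q(i,j,j)=J_q(j,j,k)=0$.

\medskip\noindent\emph{Step 1: an earlier start keeps a linear lead.} By (F1) and (F2), the variable $N(i,j):=-\inf_{k\ge j}J_q(i,j,k)\ge0$ satisfies $Q(N(i,j)>t)\le e^{-t}$. Define
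\[
W(i,j):=\inf_{k\ge j}\big(s(i,k)-s(j,k)\big).
\]
This array is stationary and superadditive: $W(i,j')\ge W(i,j)+W(j,j')$ for $i\le j\le j'$. By \eqref{split},
\begin{equation}\label{sand}
s(i,j)-N(i,j)-\lambda\le W(i,j)\le s(i,j).
\end{equation}
We have $Ee^{-s(0,n)}=E_Q[L_m/L_{m+n}]=1$. So $E[s(0,n)^-]\le1$, and $d_n:=Es(0,n)\in[0,\infty]$ by Jensen's inequality. Since $s(0,n)\to\infty$ a.s., Fatou's lemma gives $d_n\to\infty$.

We use the theorem of \citet{Kingman} in the following form. For a superadditive array over an ergodic shift with $E[W(0,1)^-]<\infty$, both $W(0,n)/n$ (a.s.) and $EW(0,n)/n$ converge to
\[
I:=\sup_nEW(0,n)/n\in(-\infty,\infty].
\]
By \eqref{sand} it applies here, and $d_n-1-\lambda\le EW(0,n)\le d_n$. Hence $I>0$, $d_n/n\to I$ and $d_n\le nI+1+\lambda$.

The Borel--Cantelli lemma gives $N(0,n)/n\to0$ a.s. So $s(0,n)/n\to I$ by \eqref{sand}, and therefore $l_n/n\to I$ a.s. If $El_m<\infty$, then $d_n=El_{m+n}-El_m$, so $El_n/n\to I$ as well.

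\medskip\noindent\emph{Step 2: one observation has an integrable effect.} Assume (i), so that every $s(i,k)$ is integrable. We claim that the stationary sequence
\[
\xi_k:=\sup_{i<k}\big(s(i,k)-s(i,k-1)\big)^+
\]
is integrable.

Let $Z_n$ be the density of $Q$ with respect to $\tilde Q_0$ on the block $(-n-m,1]$, so that $\log Z_n=J_q(-n,0,1)$. The relative entropy $E\log Z_n$ is nondecreasing in $n$. By \eqref{split} it is at most $d_{n+1}-d_n+\lambda$. Averaging over $n$ gives $\sup_nE\log Z_n\le I+\lambda$.

Thus the $\tilde Q_0$-martingale $Z_n$ is bounded in $L\log L$. By Doob's inequality, $Z^*:=\sup_nZ_n$ is $\tilde Q_0$-integrable. With $Z_n^*:=\max_{0\le k\le n}Z_k\ge1$, the bound $\log t\le t$ gives
\[
E\log Z_n^*\le E\log Z_n+E[Z_n^*/Z_n]\le I+\lambda+E_{\tilde Q_0}Z^* .
\]
So $E\log Z^*<\infty$. By \eqref{split}, $\xi_1\le s(0,1)^++\log Z^*+\lambda$, which proves the claim.

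\medskip\noindent\emph{Step 3: (i) implies (ii).} Fix $\epsilon>0$. Call a date $i\in\mathbb Z$ \emph{good} if
\[
|S(i,i)|\le C\qquad\text{and}\qquad W(i,j)\ge\tfrac I2(j-i)-C\quad\text{for all }j>i .
\]
By Step~1 we can choose $C>0$ so that $Q(0\text{ is not good})\le\epsilon$ and $Q(\max_{n\le m}l_n>C)\le\epsilon$.

Let $x\ge C$, and put $\sigma(i):=\min\{k\ge i:S(i,k)>x\}$, which is a.s.\ finite. For good $i$ we have $\sigma(i)>i$, and so
\begin{equation}\label{cross}
x<S(i,\sigma(i))\le x+\xi_{\sigma(i)} .
\end{equation}
If $i<j$ are both good and $\sigma(i)=\sigma(j)=k$, then \eqref{cross} gives
\[
\xi_k\ge S(i,k)-S(j,k)\ge W(i,j)-2C\ge\tfrac I2(j-i)-3C .
\]
Hence at most $1+2(\xi_k+3C)/I$ good dates $i$ have $\sigma(i)=k$. By stationarity,
\begin{align*}
Q(0\text{ is good},\ \xi_{\sigma(0)}>M)
&=\sum_{k\ge1}Q(-k\text{ is good},\ \sigma(-k)=0,\ \xi_0>M)\\
&\le E\big[1+2(\xi_0+3C)/I\,;\ \xi_0>M\big].
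\end{align*}
The last bound does not involve $x$, and by Step~2 it is at most $\epsilon$ for large $M$.

On $\{\max_{n\le m}l_n\le C\}$, the time $\tau_x$ is the first passage of $\{l_n\}_{n\ge m}$ over $x$. So \eqref{cross} yields $Q(l_{\tau_x}-x>M)\le3\epsilon$ for all $x\ge C$. For $0\le x<C$ we have $l_{\tau_x}\le l_{\tau_C}$, so the same bound holds with $M+C$ in place of $M$. This proves (ii).

\medskip\noindent\emph{Step 4: the other implications.} By (F3),
\[
e^xP(\tau_x<\infty)=E\,e^{x-l_{\tau_x}},
\]
so (ii) implies (iii). Finally, suppose that $I=\infty$, so that $\tau_t/t\to0$ a.s. For each $n$, the levels $x$ with $\tau_x=n$ lie below $l_n$. They therefore contribute at most $1$ to $\int e^{x-l_{\tau_x}}dx$. Hence
\[
\frac1t\int_0^te^xP(\tau_x<\infty)\,dx\le E\min\{1,\tau_t/t\}\to0,
\]
and (iii) fails. \qed

\section{Proof of Proposition \ref{sharp}}\label{C}

\begin{enumerate}
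\item \emph{Infinite information rate.} Let $h(x)=\frac14s\sin s$, where $x=\sinh s$. Then $|h'(x)|\le|s|/(2\cosh s)\le\frac12$, while $\hl=-\infty$ and $\hu=\infty$. Apply Theorem~\ref{class} to $G(x)=x+h(x)$.

\item \emph{A non-ergodic test.} Under $P$, let the data be i.i.d.\ pairs of independent bits, each equal to $1$ with probability $1/101$. Let $R$ change this probability to $100/101$ for the first bit, and $R'$ for the second. Their likelihood ratios are $100^{U_n}$ and $100^{V_n}$, where $U_n,V_n$ are integers that move by $\pm1$. For $Q=(R+10R')/11$ and $\hat Q=(R+20R')/21$,
\[
11L_n=10^{2U_n}+10^{2V_n+1},\qquad21\hat L_n=10^{2U_n}+2\cdot10^{2V_n+1}.
\]
Comparing decimal expansions at the highest differing place shows that the two right sides put the same strict order on the pairs $(U,V)\in\mathbb Z^2$. Let $G(x)$ be the supremum of $\log\hat L$ over the pairs with $\log L\le x$. This is a finite, nondecreasing link. The increments of $l_n$ are bounded by $\log100$.

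\item \emph{A continuous link that is not tame.} Work on the space of Appendix~\ref{A}. Let $\hat Q$ be i.i.d.\ with one-step density $3/2$ or $1/2$, according as $x[1]\in[0,\frac12)$ or not. Let $f_1$ be $4/3$ or $2/3$ in the same two cases.

For $n\ge2$, the pair $(z_n,\hat L_n)$ inductively takes finitely many values and depends only on digits of index less than $n$. For each of its values, with first coordinate $z$, choose numbers $0<u<z<v$ with
\[
n<u,\quad v\le ze^{1/n^2}\quad\text{if }z>n;\qquad\quad u<1/n,\quad n<v\le2n\quad\text{if }z\le n .
\]
Choose all these numbers distinct from each other and from the values used at earlier stages. Let $\Phi_n$ take the two values $u,v$, with mean $z$. Lemma~\ref{ext} gives an ergodic law $Q$ with $L_n=f_n$. Its first digits show that it differs from both $P$ and $\hat Q$, so by (F4) it is a test.

Each $l_n$ takes finitely many values, and $|l_n|>\log n$. So the set of all these values has no accumulation point in $\R$. Each value determines $n$ and $\hat l_n$, and linear interpolation gives a continuous link.

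Clearly $I(\hat Q|P)<\infty$, and it remains to bound $I(Q|P)$. Let $n\ge2$. Given the first digits, both $f_n$ and $z_n$ have conditional $P$-mean $\prod_{i\le n}f_1(X_i)$, by Lemma~\ref{ext}. Jensen's inequality gives $E_P\sqrt{z_n}\le\rho^n$, where $\rho:=E_P\sqrt{f_1}<1$. Put $d_n=E_Ql_n$. Using \eqref{z}, stationarity, $\log t\le\sqrt t$ and $E_P[f_n\mid z_n]=z_n$, we get
\[
d_n-2d_{n-1}+d_{n-2}=E_Q\log\frac{f_n}{z_n}\le\frac1{n^2}+E_Q\sqrt{\frac{2n}{z_n}}\le\frac1{n^2}+\sqrt{2n}\,\rho^n .
\]
The right side is summable. Hence $d_n=O(n)$, and $I(Q|P)<\infty$ by Lemma~\ref{over}. \qed
\end{enumerate}

\end{document}
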